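# Minimax estimation and testing of the sparsity radius of a Gaussian correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding a correlation matrix $R$ is justified by a bound on its sparsity radius $\max_i\sum_{j\ne i}|r_{ij}|^q$, $0<q<1$. We determine how well this radius can be learned from $n$ Gaussian observations in dimension $p$. We assume that $n$ and $p$ are polynomially related and that $\|R\|\le\Lambda$, where $\Lambda$ is bounded away from one and polynomially smaller than $p$.

With $d=p/\Lambda$, the minimax absolute error has order $p\max\{n\log d,d\}^{-q/2}$. It is negligible relative to the range of the radius exactly when $d=o(n\log d)$. Throughout that regime it is asymptotic to $\beta_q\,p(n\log d)^{-q/2}$, where $\beta_q$ is Bernstein's constant for $|x|^q$. A Fourier estimator that does not know $\Lambda$ comes arbitrarily close to this constant.

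For fixed $\Lambda$ we also find the boundary for testing a bound on the radius: exactly at the scale of the estimation error when $p=o(n\log p)$, and up to constants at all smaller scales. In particular, if $p\ge n^{2/3}$, no test can confirm the sparsity required by the usual spectral-norm guarantee for thresholding, even at $R=I$.

*Keywords:* Correlation matrix, Sparsity, Nonsmooth functional, Bernstein constant, Tolerant testing.
*2010 MSC:* 62H12, 62H15, 62C20

## 1. Introduction

Much of the theory of large covariance matrices is conditional on one number. For a $p\times p$ correlation matrix $R=(r_{ij})$ and $0<q<1$, we call
$$\theta(R)=\max_i\sum_{j\ne i}|r_{ij}|^q$$
the *sparsity radius*. Thresholding has spectral-norm error of order at most $\theta(R)(\log p/n)^{(1-q)/2}$ [2, 13], and this rate is minimax under growth conditions [4].

Yang, Liu and Pan [16] combine thresholding with shrinkage, which needs no sparsity. Their ideal weight is a function of $\theta(R)$, so they ask for a consistent estimator of it. They find that the sample and thresholded plug-in estimators both perform badly, and they turn to a surrogate. This leaves open whether a better estimator exists, and whether the sparsity assumption can be checked at all.

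Two lines of work are close to this question. The first concerns functionals of covariance matrices. Fan, Rigollet and Wang [8] estimate $\max_i\sum_j|r_{ij}|^r$ for $r>q$, assuming a bound on the $q$-th radius. Their rate is that bound times $(\log p/n)^{(r-q)/2}$, so it says nothing about the radius itself.

The second concerns nonsmooth functionals of independent normal means. Lepski, Nemirovski and Spokoiny [11] introduced approximation and its dual, moment matching, into this subject. Cai and Low [3] found the exact minimax constant for the $\ell_1$ norm of bounded means, and the rate for unrestricted means. Collier, Comminges and Tsybakov [7] obtained rates for $\ell_q$ functionals. Testing against a null hypothesis of positive radius has been studied for discrete distributions [5] and normal means [10].

These results do not cover the radius. Sample correlations are dependent and self-normalized, and positive semidefiniteness restricts the rows. Moreover, to our knowledge the exact constant for unrestricted means has not been identified even under independence.

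The main contribution of this article is a solution for Gaussian data with $n$ and $p$ polynomially related. Let $\|R\|\le\Lambda$ and $d=p/\Lambda$, with $\Lambda$ bounded away from one and $d$ at least a power of $p$. We prove that the minimax error has order $p\max\{n\log d,d\}^{-q/2}$, and that it equals
$$(\beta_q+o(1))\,p\,(n\log d)^{-q/2}\qquad\text{whenever } d=o(n\log d).$$
For fixed $\Lambda$ we then find how large the radius must be before the hypothesis $\theta(R)\le c$ can be rejected, for every $c$ up to the scale of the estimation error. It follows that the ideal weight of [16] cannot be estimated uniformly when $p\ge n^{2/3}$.

The estimator builds on the empirical characteristic function method of Jin and Cai [9] and Carpentier and Verzelen [6]. The lower bounds use the duality of [3, 11] and a Chebyshev reweighting device of Wu and Yang [15]. The sharp constant comes from showing that the data determine the characteristic function of a row of correlations up to frequency $\sqrt{n\log d}$ and, in the worst case, no further.

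Section 2 constructs the estimator. Section 3 states the results, and Section 4 applies them to weighted estimation. All proofs are in the Appendix.

## 2. Methodology

Let $X_1,\dots,X_n$ be i.i.d. $N(0,\Sigma)$ in $\mathbb R^p$. The variances are positive and unknown, and the correlation matrix $R$ may be singular. We write $\|\cdot\|$ for the spectral norm and $\mathcal R(\Lambda)=\{\Sigma:\|R\|\le\Lambda\}$. Since $\sum_jr_{ij}^2=(R^2)_{ii}\le\Lambda$, Hölder's inequality gives
$$0\le\theta(R)\le p\,d^{-q/2},\qquad d=p/\Lambda. \tag{1}$$

### 2.1. Low and high frequencies

With $\gamma_q=\frac2\pi\Gamma(1+q)\sin\frac{\pi q}2$, we have $|x|^q=\gamma_q\int_0^\infty(1-\cos tx)t^{-1-q}dt$. Splitting the integral at $t=1$ gives
$$|x|^q=f_0(x)+\frac{\gamma_q}q-h(x), \tag{2}$$
where
$$f_0(x)=\gamma_q\int_0^1\frac{1-\cos tx}{t^{1+q}}\,dt,\qquad h(x)=\gamma_q\int_1^\infty\frac{\cos tx}{t^{1+q}}\,dt.$$
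The function $h$ is continuous and vanishes at infinity. For $v\in C^1[0,1]$ put $\tilde v(x)=\int_0^1v(t)\cos tx\,dt$, and define
$$\beta_q=\inf_v\|h-\tilde v\|_\infty. \tag{3}$$
Lemma 1 shows that $\beta_q$ is the error of best uniform approximation of $|x|^q$ on $\mathbb R$ by entire functions of exponential type one. This is Bernstein's constant [1, 12].

A *weight* is a function $w(t)=\alpha\gamma_qt^{-1-q}+v(t)$ on $(0,1]$, with $\alpha\in\{0,1\}$ and $v\in C^1[0,1]$. Set
$$f_w(x)=\int_0^1(1-\cos tx)\,w(t)\,dt.$$
If $\alpha=1$ and $D_v=\gamma_q/q-\int_0^1v$, then (2) gives
$$|x|^q-f_w(x)-D_v=\tilde v(x)-h(x). \tag{4}$$

### 2.2. Estimation of the low-frequency part

Split the sample into a pilot part of size $n_0=\lceil n/\log n\rceil$ and a main part of size $n_1=n-n_0$. Let $R^{(0)}$ and $R^{(1)}$ be their uncentered sample correlation matrices. Define
$$J_i=\{j\ne i:|r^{(0)}_{ij}|\le n^{-1/3}\},\qquad T_{ij}=\frac{\sqrt{n_1-3}\;r^{(1)}_{ij}}{\sqrt{1-(r^{(1)}_{ij})^2}}\quad(j\in J_i).$$
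When $r_{ij}=0$, $T_{ij}$ is a Student variable with $n_1-1$ degrees of freedom, scaled to unit variance. Let $\varphi$ be its characteristic function.

For a bandwidth $\omega\ge1$, put $\ell=1/(\omega\sqrt{n_1})$ and $x_{ij}=r_{ij}/\ell$. We estimate $\sum_{j\ne i}f_w(x_{ij})$ by
$$S_i=\sum_{j\in J_i}F(T_{ij})+\sum_{j\notin J_i,\ j\ne i}f_w(r^{(1)}_{ij}/\ell),\qquad F(z)=\int_0^1\Big(1-\frac{\cos\omega tz}{\varphi(\omega t)}\Big)w(t)\,dt. \tag{5}$$
Small correlations are thus deconvolved, and large ones are plugged in.

### 2.3. Implementable algorithm

1. Fix $v\in C^1[0,1]$ and take $\alpha=1$.
2. Set $\omega^2=\max\{1,\ \log(p/\|R^{(0)}\|)-4\log\log p\}$.
3. Compute $S_1,\dots,S_p$ from (5).
4. Let $\hat\theta_v$ be $\ell^q\{\max_iS_i+(p-1)D_v\}$, truncated to $[0,p]$.

**Remark 1.** The algorithm does not use $\Lambda$. A good $v$ depends only on $q$ and can be computed once from the convex problem (3). The choice $v=0$ already has $\|h-\tilde v\|_\infty=\gamma_q/q$.

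## 3. Theoretical Properties

Limits are taken as $p\to\infty$. The constants $0<q<1$, $A>1$ and $\Lambda_0>1$ are fixed.

**Conditions**

(C1) $p^{1/A}\le n\le p^A$.

(C2) $\Lambda_0\le\Lambda\le p^{1-1/A}$.

**Remark 2.** Polynomial growth and a bounded spectral norm are also assumed in [16]. Condition (C2) allows the norm to grow.

Write
$$u=p\,(n\log d)^{-q/2},\qquad U=p\max\{n\log d,\,d\}^{-q/2},\qquad M_n=\inf_{\hat\theta}\sup_{\Sigma\in\mathcal R(\Lambda)}E|\hat\theta-\theta(R)|.$$

**Theorem 1.** *Suppose that (C1) and (C2) hold.*

1. *$M_n\asymp U$.*
2. *If $d=o(n\log d)$, then $M_n=(\beta_q+o(1))\,u$.*
3. *If $d\le n\log d$, then for every fixed $v$,*
$$\sup_{\Sigma\in\mathcal R(\Lambda)}E|\hat\theta_v-\theta(R)|\le(\|h-\tilde v\|_\infty+o(1))\,u.$$

By (1), part 2 covers the whole regime in which the error is negligible relative to the range of $\theta$. This regime includes $p\asymp n$. It also includes $n\ll p\ll n\log p$ with $\Lambda$ fixed.

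Dependence enters through the logarithm: for $\Lambda=p^\kappa$, $\log p$ is replaced by $(1-\kappa)\log p$. By comparison, the sample plug-in estimator has error at least of order $pn^{-q/2}$ already at $R=I$.

The same argument gives the constant for unrestricted normal means.

**Corollary 1.** *If $Z_j\sim N(a_j,1)$, $1\le j\le p$, are independent, then*
$$\inf_{\hat N}\sup_{a\in\mathbb R^p}E\Big|\hat N-\sum_j|a_j|^q\Big|=(\beta_q+o(1))\,p\,(\log p)^{-q/2}.$$

We turn to testing. Now $\Lambda>1$ is fixed, and $u$ and $U$ are computed with $p$ in place of $d$. Let $e(c,c')$ be the infimum over all tests of
$$\sup_{\Sigma\in\mathcal R(\Lambda):\,\theta(R)\le c}P(\text{reject})+\sup_{\Sigma\in\mathcal R(\Lambda):\,\theta(R)\ge c'}P(\text{accept}),$$
where an empty supremum is zero.

Let $\mathcal M$ be the set of pairs $(\mu,\nu)$ of symmetric probability measures with finite $q$-th moments whose characteristic functions agree on $[-1,1]$. Define
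$$\Theta_q(\eta)=\sup\Big\{\int|x|^qd\nu:\ (\mu,\nu)\in\mathcal M,\ \int|x|^qd\mu\le\eta\Big\}.$$
For $c\ge0$ put $k=cn^{q/2}$, $L=\log\{e+k^2/(p\log p)\}$ and
$$\Psi(c)=p^{1-q/2}\min\Big\{1,\ \frac{\sqrt{p\log p}+kL^{q/2-1}}n\Big\}^{q/2}.$$

**Theorem 2.** *Suppose that (C1) holds and $\Lambda>1$ is fixed.*

1. *Let $p=o(n\log p)$, and fix $\eta,\eta'>0$. Then $e(\eta u,\eta'u)\to0$ if $\eta'>\Theta_q(\eta)$, and $e(\eta u,\eta'u)\to1$ if $\eta'<\Theta_q(\eta)$.*
2. *There are constants $a_1,a_2>0$ such that, for every sequence $0\le c\le U$,*
$$e(c,a_1\Psi(c))\to1,\qquad e(c,a_2\Psi(c))\to0.$$

By Lemma 1, the gap $\Theta_q(\eta)-\eta$ increases to $2\beta_q$ as $\eta\to\infty$. At smaller scales, $L\le\log p$ gives
$$\Psi(c)\ge c^{q/2}U^{1-q/2},\qquad 0\le c\le U. \tag{6}$$
Hence, if $c=o(U)$, a radius of $c$ cannot be distinguished from any fixed multiple of $c$.

## 4. Consequences for weighted estimation

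The ideal weight of [16], capped at one, is
$$\bar\rho(R)=\min\Big\{1,\ \Big(\frac{c_p}{1+\theta(R)}\Big)^{1/q}\Big\}.$$
Here $c_p$ is chosen small enough for thresholding to be consistent, so that $c_p=o(n^{(1-q)/2})$.

**Corollary 2.** *Suppose that (C1) holds, $\Lambda>1$ is fixed and $p\ge n^{2/(4-q)}$. Then no test distinguishes $\Sigma=I$ from $\{\Sigma\in\mathcal R(\Lambda):\theta(R)\ge a_1n^{(1-q)/2}\}$ with a sum of errors bounded away from one. If $1\le c_p=o(n^{(1-q)/2})$, then*
$$\inf_{\hat\rho}\sup_{\Sigma\in\mathcal R(\Lambda)}E|\hat\rho-\bar\rho(R)|\to\tfrac12.$$

The constant estimator $1/2$ attains this limit. The difficulty reported in [16] is therefore intrinsic in the worst case: without further assumptions, such as their lower bound on the nonzero correlations, no estimator of the ideal weight is informative.

Our results are asymptotic, and we report no simulations. They assume Gaussian data. The estimation constant for $d\gtrsim n\log d$ and the testing constants for $c=o(u)$ remain open.

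## Appendix

The letter $C$ denotes constants that may depend on $q$, $A$, $\Lambda_0$, the weight, and on $\Lambda$ when it is fixed. The *spectrum* of a function is the support of its Fourier transform. We write $\delta_{\pm x}=(\delta_x+\delta_{-x})/2$.

Fix an even Schwartz function $\psi$ with $0\le\psi\le1$, $\psi(0)=1$ and spectrum in $[-1,1]$. The squared characteristic function of a smooth even density on $[-\frac12,\frac12]$ is an example.

We use two standard Gaussian facts; see [14].

- A $K$-Lipschitz function of a Gaussian vector with covariance $V$ deviates from its mean by more than $t$ with probability at most $2\exp\{-t^2/(2K^2\|V\|)\}$.
- (Chevet–Gordon.) A matrix $Y$ with $m$ independent $N(0,R)$ rows satisfies $E\|Y\|\le\sqrt{m\|R\|}+\sqrt{\operatorname{tr}R}$.

**Lemma 1.**

1. *$C^{-1}\min(x^2,|x|^q)\le f_0(x)\le|x|^q$, and $|f_w'(x)|\le C|x|^{q-1}$ for $|x|\ge1$.*
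2. *$\beta_q$ is positive and equals Bernstein's constant. Moreover, $2\beta_q=\sup_{\mathcal M}\int|x|^qd(\nu-\mu)$.*
3. *$\Theta_q(\eta)=\eta+\sup\{\int|x|^qd(\nu-\mu):(\mu,\nu)\in\mathcal M,\ \int|x|^qd\mu\le\eta\}$.*

*Proof.* 1. For $x>0$, a change of variables gives
$$f_0(x)=\gamma_qx^q\int_0^x(1-\cos t)t^{-1-q}dt,\qquad f_0'(x)=\gamma_qx^{q-1}\int_0^xt^{-q}\sin t\,dt.$$
The last integral is bounded. Integration by parts gives $\tilde v'(x)=O(1/x)$. The claims follow.

2. For $(\mu,\nu)\in\mathcal M$, Fubini's theorem shows that $f_0$ and $\tilde v$ have the same integrals under both measures. Hence
$$\int|x|^qd(\nu-\mu)=\int(h-\tilde v)\,d(\mu-\nu)\le2\|h-\tilde v\|_\infty. \tag{7}$$

Conversely, apply the Hahn–Banach theorem in the space of even continuous functions vanishing at infinity. It gives a symmetric signed measure $\kappa$ of total variation at most one, with $\int h\,d\kappa=\beta_q$, that annihilates every $\tilde v$. Thus its Fourier transform vanishes on $[-1,1]$.

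Let $\kappa_s$ be the image of $\psi(sx)\kappa(dx)$ under $x\mapsto(1-s)x$. Its Fourier transform also vanishes on $[-1,1]$, all its absolute moments are finite, and $\int h\,d\kappa_s\to\beta_q$ as $s\downarrow0$. Its positive and negative parts have equal mass, at most $1/2$. Complete $2\kappa_s^+$ and $2\kappa_s^-$ to probability measures $\mu$ and $\nu$ by atoms at zero. The equality in (7) then proves the formula for $2\beta_q$.

By (4), Bernstein's constant is at most $\beta_q$. For the reverse inequality, let $G$ be entire of exponential type at most one, with $\sup_x||x|^q-G(x)|=\epsilon_0<\infty$. We may take $G$ real and even. Then $H=f_0+\gamma_q/q-G$ is bounded on $\mathbb R$, has type at most one, and satisfies $\|H-h\|_\infty=\epsilon_0$.

By the Paley–Wiener–Schwartz theorem, $H((1-s)x)\psi(sx)$ is a Schwartz function with spectrum in $[-1,1]$. It therefore has the form $\tilde v$. Since $h((1-s)x)\psi(sx)\to h(x)$ uniformly, we get $\beta_q\le\epsilon_0$. Finally, $\beta_q>0$ because the spectrum of $h$ is not contained in $[-1,1]$.

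3. The left side is clearly at most the right side. For the converse, mix both measures with $\delta_{\pm y}$, using weight $s$. Choose $y$ so that the first $q$-th moment becomes $\eta$, and let $s\downarrow0$. □

**Lemma 2.** *Assume (C1) and fix a weight. Let $\omega\in[1,\sqrt{\log p}]$ be any function of the pilot sample. For large $p$ and every $\Sigma$, with probability at least $1-1/n$, all rows $i$ satisfy*
$$\Big|S_i-\sum_{j\ne i}f_w(x_{ij})\Big|\le\epsilon_n\sum_{j\ne i}\min(x_{ij}^2,1)+C\omega e^{\omega^2/2}\sqrt{p\|R\|\log p},$$
*where $\epsilon_n=n^{-(1-q)/7}$.*

*Proof.* The statistics are scale invariant, so take unit variances. Let $Y_j\in\mathbb R^{n_1}$ contain the main-sample observations of variable $j$. Bernstein's inequality, a union bound and (C1) show that, with probability at least $1-n^{-2}$, for all $i,j$,
$$|r^{(0)}_{ij}-r_{ij}|\le\tfrac12n^{-1/3},\qquad |r^{(1)}_{ij}-r_{ij}|+\Big|\frac{|Y_i|}{\sqrt{n_1}}-1\Big|\le C\sqrt{\frac{\log p}n}. \tag{8}$$

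*Large entries.* If $j\notin J_i$, then (8) gives $|x_{ij}|\ge n^{1/6}/C$ and $|r^{(1)}_{ij}/\ell-x_{ij}|\le C\log p$. By Lemma 1, the error for this entry is at most $Cn^{-(1-q)/6}\log p=o(\epsilon_n)$.

*Bias of small entries.* Fix $i$ and drop it from the notation for entries. Condition on the pilot sample and on $Y_i$, assuming only their own bounds in (8). For $j\in J_i$ we then have $|r_j|\le2n^{-1/3}$ and $|x_j|\le2n^{1/6}\sqrt{\log p}$.

Write $Y_j=r_jY_i+(1-r_j^2)^{1/2}W_j$, and decompose $W_j$ along $Y_i$ and its orthogonal complement. This gives
$$T_j=B_j(\zeta_j+G_j),\qquad \zeta_j=\frac{|Y_i|\,r_j}{\sqrt{1-r_j^2}},$$
where $G_j\sim N(0,1)$ is independent of $B_j^2\sim(n_1-3)/\chi^2_{n_1-1}$. We have $EB_j^2=1$ and $E(B_j^2-1)^2=2/(n_1-5)$. By Jensen's inequality,
$$\varphi(t)=Ee^{-t^2B_j^2/2}\ge e^{-t^2/2}.$$

Put $Q_t=e^{-\omega^2t^2B_j^2/2}/\varphi(\omega t)$, so that $EQ_t=1$. Also write $\omega\zeta_j=x_j(1+\Delta_j)$, where $|\Delta_j|\le C\sqrt{\log p/n}$. Integrating over $G_j$ yields
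$$EF(T_j)=\int_0^1E\big[Q_t\{1-\cos(tx_jB_j(1+\Delta_j))\}\big]\,w(t)\,dt.$$

Since $1-B_j^2\le B_j^{-2}-1$, the chi-square moment generating function gives
$$EQ_t^2\le Ee^{\omega^2t^2(B_j^{-2}-1)}\le C.$$
For $\lambda>0$ we have $|\cos\lambda y-\cos y|\le|\lambda^2-1|\min(|y|,y^2)$. Also $\int_0^1t|w(t)|dt<\infty$, because $q<1$. The Cauchy–Schwarz inequality therefore gives
$$|EF(T_j)-f_w(x_j)|\le C\sqrt{\frac{\log p}n}\,\min(|x_j|,x_j^2)\le Cn^{-1/3}\log p\,\min(1,x_j^2).$$
The last coefficient is $o(\epsilon_n)$.

*Fluctuation of small entries.* The bound on $\varphi$ gives $\|F'\|_\infty\le C\omega e^{\omega^2/2}$. Let $y=Y_i/|Y_i|$, and let $Y_j^\perp$ be the part of $Y_j$ orthogonal to $y$. Then
$$T_j=\sqrt{n_1-3}\,\frac{\langle y,Y_j\rangle}{|Y_j^\perp|}.$$
Define $T_j'$ by truncating the numerator of the fraction to $[-\sqrt{n_1},\sqrt{n_1}]$ and replacing the denominator by $\max(|Y_j^\perp|,\sqrt{n_1}/2)$. Then $T_j'$ is a $5$-Lipschitz function of $Y_j$.

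Gaussian and chi-square tails give $P(T_j'\ne T_j)\le e^{-n/C}$. Since $|T_j'|\le|T_j|$ and $ET_j^2\le Cn$, also $E|T_j-T_j'|\le e^{-n/C}$.

Conditionally on $Y_i$, the array $(Y_j)_{j\in J_i}$ is Gaussian with covariance of norm at most $\|R\|$. The sum $\sum_{j\in J_i}F(T_j')$ is a $C\omega e^{\omega^2/2}\sqrt p$-Lipschitz function of this array. Gaussian concentration bounds its deviation by the last term in the lemma, except with probability $(pn^2)^{-1}$. The exponentially small truncation errors are absorbed in that term. A union bound over $i$ finishes the proof. □

**Lemma 3.** *Assume (C1), (C2) and $d=o(n\log d)$. Let $m=\max\{1,\lfloor\Lambda/2\rfloor\}$. For every $(\mu_0,\mu_1)\in\mathcal M$ and $\epsilon>0$, there are priors $\Pi_0,\Pi_1$ on $\Sigma$ whose marginal sample laws are at total variation distance $o(1)$. With $\Pi_b$-probability tending to one, $b=0,1$,*
$$\|R\|\le\Lambda,\qquad\Big|\theta(R)-(m-1)-u\int|x|^qd\mu_b\Big|\le\epsilon u.$$

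*Proof.* Fix $0<s\le1/20$; constants in this proof may depend on $s$. Let $\mu_b'$ be $\psi(sx)\mu_b(dx)$, with the missing mass placed at zero. Put $\mu_b''=(1-s)\mu_b'+s\pi$, where $\pi$ has density proportional to $(1+|x|)^{-4}$. Both measures $\mu_b''$ have finite variance.

The function $\psi(sx)$ has spectrum in $[-s,s]$, so the two missing masses are equal. Hence
$$\kappa=\mu_1''-\mu_0''=(1-s)\psi(sx)(\mu_1-\mu_0).$$
All absolute moments of $\kappa$ are finite, and its Fourier transform vanishes on $[-1+s,1-s]$.

*One coordinate.* Let $\sigma^2=(1+10s)\log d$, and let $g_b$ be the density of $\mu_b''*N(0,\sigma^2)$. Fourier inversion gives
$$\|g_1-g_0\|_\infty^2\le Ce^{-\sigma^2(1-s)^2}\le Cd^{-1-7s}.$$
The component $\pi$ ensures that $g_0(z)\ge C^{-1}(1+\sigma+|z|)^{-4}$. For any fixed $K>1/s$, Markov's inequality now gives
$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\int_{|z|\le d^s}\frac{(g_1-g_0)^2}{g_0}+\int_{|z|>d^s}|g_1-g_0|\le Cd^{-1-2s}+C\sigma^Kd^{-Ks}=o(1/d). \tag{9}$$

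*The matrix.* Let $p_0=\lfloor p/m\rfloor-1$, so that $p_0\asymp d$ and $mp_0\sim p$. Under $\Pi_b$, draw $Z_1,\dots,Z_{p_0}$ independently from $\mu_b''$. With independent standard normal variables $\xi_0,W_1,\dots,W_{p_0}$, put
$$\xi_j=\lambda_j\xi_0+W_j,\qquad\lambda_j=\frac{Z_j}{\sigma\sqrt{(1+s)n}}.$$
Repeat each of $\xi_0,\dots,\xi_{p_0}$ exactly $m$ times, and fill any remaining coordinates with independent standard normal variables.

Write $\rho_j=\lambda_j(1+\lambda_j^2)^{-1/2}$. Before repetition, the correlations are $\rho_j$ between $\xi_0$ and $\xi_j$, and $\rho_j\rho_l$ between $\xi_j$ and $\xi_l$. The row of $\xi_0$ thus has the largest radius, and
$$\theta(R)=m-1+m\sum_j|\rho_j|^q,\qquad\|R\|\le m(1+|\rho|+|\rho|^2).$$
Since $E|\rho|^2\le Cd/(n\log d)\to0$, the norm constraint holds with probability tending to one. The law of large numbers gives
$$\frac{\theta(R)-(m-1)}u\to\{(1+s)(1+10s)\}^{-q/2}\int|x|^qd\mu_b''$$
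in probability. For small $s$, this limit is within $\epsilon/2$ of $\int|x|^qd\mu_b$.

*The sample.* Condition on the vector $y$ of the $n$ observations of $\xi_0$. Its law is the same under both priors, and $|y|^2\le(1+s)n$ with probability tending to one. The projections of the other data vectors on $y$ are sufficient. After rescaling, they are independent observations of the $Z_j$, with Gaussian noise of variance at least $\sigma^2$. Data processing, (9) and the subadditivity of squared Hellinger distance show that the total variation distance is $o(1)$. □

**Lemma 4.** *Assume (C1) and fix $\Lambda>1$. There is $a_1>0$ such that, for every sequence $0\le c\le U$, there are priors $\Pi_0,\Pi_1$ whose marginal sample laws are at total variation distance $o(1)$. With probability tending to one, $\|R\|\le\Lambda$ under both priors, $\theta(R)\le c$ under $\Pi_0$, and $\theta(R)\ge a_1\Psi(c)$ under $\Pi_1$. If $c=0$, then $\Pi_0$ is the point mass at $I$.*

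*Proof.* Here $k\le p(\log p)^{-q/2}$ and $1\le L\le\log p$. For a small constant $a>0$, set
$$\tau^2=\frac ap\min\big\{n,\ \max(\sqrt{p\log p},\ kL^{q/2-1})\big\}.$$
Then $p(\tau^2/n)^{q/2}\asymp\Psi(c)$.

We first construct symmetric laws $\mu_0,\mu_1$ on $[-\sqrt{\log p},\sqrt{\log p}]$, with second moments at most $4\tau^2$, such that
$$\mu_1\{\pm\tau\}\ge\tfrac12,\qquad p\int|x|^qd\mu_0\le Cak,\qquad p\chi^2\le Ca^2\log p. \tag{10}$$
Here $\chi^2$ is the chi-square divergence of $\mu_1*N(0,1)$ from $\mu_0*N(0,1)$, and $C$ does not depend on $a$.

*Case I: $kL^{q/2-1}\le\sqrt{p\log p}$.* Take $\mu_0=\delta_0$ and $\mu_1=\delta_{\pm\tau}$. Then $\chi^2=\cosh\tau^2-1\le\tau^4$, which gives (10).

*Case II: $kL^{q/2-1}>\sqrt{p\log p}$.* Put $N=\lceil L\rceil+1$. Then $\tau^2\le a/L\le1/(4N)$ for small $a$. Let $y_0,\dots,y_N$ be the extremal points of the Chebyshev polynomial of degree $N$ for the interval $[1/(4N),N/4]$. Lagrange interpolation gives coefficients $b_l$ such that
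$$P(\tau^2)=\sum_lb_lP(y_l)\qquad(\deg P\le N).$$
Outside the interval, the Lagrange coefficients alternate in sign. Thus $\sum_l|b_l|$ is the absolute value of the Chebyshev polynomial at $\tau^2$, and
$$\sum_l|b_l|\le\cosh\frac{2N}{\sqrt{N^2-1}}\le6.$$

Define $\kappa=\sum_lb_l(\tau^2/y_l)\,\delta_{\pm\sqrt{y_l}}$. For small $a$,
$$|\kappa|(\mathbb R)\le24N\tau^2\le\tfrac12,\qquad\int|x|^qd|\kappa|\le C\tau^2L^{1-q/2},\qquad\int x^2d|\kappa|\le6\tau^2.$$
Obtain $\mu_0$ from $\frac12\kappa^+$, and $\mu_1$ from $\frac12\delta_{\pm\tau}+\frac12\kappa^-$, by placing the missing mass at zero. The first two claims in (10) follow.

The moments of these laws agree through order $2N+3$. Their $j$-th moments differ by at most $4\tau^2(N/4)^{(j-2)/2}$. Since $\mu_0\{0\}\ge3/4$, the Hermite expansion gives
$$\chi^2\le\frac43\sum_{j\ge2N+4}\frac{\{\int x^jd(\mu_1-\mu_0)\}^2}{j!}\le C\tau^4\sum_{j\ge2N}\frac{(N/4)^j}{j!}\le C\tau^4e^{-2N}.$$
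As $p\tau^4\le a^2k^2/p\le a^2e^L\log p$, this proves (10).

*The matrix.* Let $b=\lfloor p^{q/(8A)}\rfloor$, so that $b\le\min(p^{1/8},n^{q/8})$. Under $\Pi_0$, draw a $b\times(p-b)$ matrix $Z$ with independent entries of law $\mu_0$. Under $\Pi_1$, use $\mu_1$ instead in one uniformly chosen row.

Put $\lambda=Z/(2\sqrt n)$. The $p$ variables are $\eta_1,\dots,\eta_b$ and
$$\xi_j=\sum_{i\le b}\lambda_{ij}\eta_i+W_j,\qquad j\le p-b,$$
where the $\eta_i$ and $W_j$ are independent standard normal variables.

*The sample.* The $n\times b$ data matrix $Y$ of the $\eta_i$ satisfies $\|Y\|^2\le4n$ with probability tending to one. On this event, the remaining data can be simulated from $Z+G$, where $G$ has independent standard normal entries. To do so, multiply by $Y/(2\sqrt n)$ and add independent Gaussian columns with covariance $I-YY^\top/(4n)$.

The rows of $Z+G$ are independent under $\Pi_0$. Hence the chi-square divergence between its two marginal laws is
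$$b^{-1}\{(1+\chi^2)^{p-b}-1\}.$$
By (10), this is at most $b^{-1/2}$ for small $a$.

*The norm.* Condition on the chosen row, if there is one. The matrix $E\lambda\lambda^\top$ is diagonal, with entries at most $p\tau^2/n\le a$. Independence and symmetry give
$$E\|\lambda\lambda^\top-E\lambda\lambda^\top\|_F^2\le b^2/p+b\log p/n\to0.$$
All variances are at least one, so $\|R\|\le\|\Sigma\|\le(1+\|\lambda\|)^2$. For small $a$, this is at most $\Lambda$ with probability tending to one.

*The radii.* Under $\Pi_1$, with probability tending to one, the chosen row of $Z$ has at least $p/3$ entries equal to $\pm\tau$. All variances are at most two. Hence $\theta(R)\ge C^{-1}p(\tau^2/n)^{q/2}\ge a_1\Psi(c)$.

Under $\Pi_0$, Case I gives $\Sigma=I$. In Case II we have $k\ge\sqrt p$. For small $a$, Chebyshev's inequality and (10) give
$$P\Big(\max_i\sum_j|Z_{ij}|^q>k/2\Big)\le Cb(\log p)^{q/2}/k\to0.$$
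Off this event, $\sum_j|\lambda_{ij}|^q\le c/2$ for every $i$, which bounds the rows of the $\eta_i$. By subadditivity of $|x|^q$, the row of any $\xi_j$ has radius at most
$$\sum_i|\lambda_{ij}|^q\Big(1+\sum_l|\lambda_{il}|^q\Big)\le b\Big(\frac{\log p}n\Big)^{q/2}\Big(1+\frac c2\Big)\le c.$$
The last step uses $b(\log p)^{q/2}=o(\min\{k,n^{q/2}\})$. □

**Proof of Theorem 1.** *Part 3.* Let $Y$ be the pilot data matrix, standardized by the true variances. With probability at least $1-n^{-2}$, all its empirical variances lie in $[\frac12,2]$. The empirical variance along a top eigenvector of $R$ is also at least $\|R\|/2$, and the two Gaussian facts give $\|Y\|\le2\sqrt{n_0\|R\|}+\sqrt p$. Consequently,
$$\|R\|/4\le\|R^{(0)}\|\le C(\|R\|+p/n_0).$$
If $d\le n\log d$, the right side is at most $C\Lambda\log^2p$. By (C2), the bandwidth of the algorithm then satisfies
$$(1-o(1))\log d\le\omega^2\le\log p,\qquad e^{\omega^2}\le\frac{4p}{\|R\|\log^4p}.$$

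The error in Lemma 2 is therefore at most $\epsilon_np+Cp/\log p=o(p)$. Also $p\ell^q\le(1+o(1))u$. By (4),
$$|\hat\theta_v-\theta(R)|\le(\|h-\tilde v\|_\infty+o(1))\,u$$
outside an event of probability $O(1/n)$. That event contributes $O(p/n)=o(u)$ to the risk.

*Part 2.* The upper bound follows from part 3 and (3). For the lower bound, use Lemma 1 to choose $(\mu_0,\mu_1)\in\mathcal M$ with
$$\Delta=\int|x|^qd(\mu_1-\mu_0)\ge2\beta_q-\epsilon>0.$$
Apply Lemma 3, and put $t_b=m-1+u\int|x|^qd\mu_b$. Every real $z$ satisfies
$$\sum_{b=0}^1\min(|z-t_b|,\Delta u)\ge\Delta u.$$
Put $z=\hat\theta$ and average over the two priors. The summands are bounded by $\Delta u$, so the total variation distance and the exceptional prior events cost only $o(u)$. Thus $M_n\ge(\Delta/2-\epsilon-o(1))u$. Let $\epsilon\downarrow0$.

*Part 1.* The upper bound follows from part 3 when $d\le n\log d$, and from (1) otherwise.

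For the lower bound, take $m$ as in Lemma 3. Apply Lemma 4 in dimension $p'=\lfloor p/m\rfloor\asymp d$, with norm bound $\min(\Lambda_0,2)$. Condition (C1) holds for $p'$ with a larger $A$. Let $U'$ be the corresponding value of $U$, and take $c=sU'$.

By (6), $a_1\Psi(c)\ge2c$ for a sufficiently small fixed $s$. Repeat each variable $m$ times and pad with independent variables. The norm is then at most $\Lambda$, and a radius $\theta$ becomes $m-1+m\theta$. The two indistinguishable priors now have radii separated by $msU'\asymp U$. Hence $M_n\gtrsim U$. □

**Proof of Corollary 1.** Use $F$ from (5) with $\alpha=1$, $\varphi(t)=e^{-t^2/2}$ and $\omega^2=\log p-4\log\log p$. Then $EF(Z_j)=f_w(\omega a_j)$, and the Lipschitz bound gives $\operatorname{Var}F(Z_j)\le C\omega^2e^{\omega^2}=o(p)$. By (4), the estimator $\omega^{-q}\sum_j\{F(Z_j)+D_v\}$ proves the upper bound.

For the lower bound, take $d=p$ in (9), and draw the $\sigma a_j$ independently from $\mu_b''$. Conclude as in Theorem 1, part 2. □

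**Proof of Theorem 2.** *Part 1, lower bound.* Let $\eta'<\Theta_q(\eta)$. After mixing a nearly extremal pair with a small atom at zero, we obtain $(\mu_0,\mu_1)\in\mathcal M$ with
$$\int|x|^qd\mu_0<\eta,\qquad\int|x|^qd\mu_1>\eta'.$$
Apply Lemma 3 with norm bound $\min(\Lambda,2)$, so that $m=1$, and with $\epsilon$ small.

*Part 1, upper bound.* Choose $v_1,v_2,\ldots\in C^1[0,1]$ dense in $L^1[0,1]$. For $l\ge1$, let $f_l$ correspond to the weight $w=v_l$.

We claim that for every $\epsilon>0$ there is an integer $K$ with the following property. If symmetric probability measures $\mu,\nu$ satisfy
$$\int|x|^qd\mu\le\eta+\frac1K,\qquad\Big|\int f_l\,d(\nu-\mu)\Big|\le\frac1K\quad(0\le l\le K), \tag{11}$$
then $\int|x|^qd\nu\le\Theta_q(\eta)+\epsilon$.

Otherwise, take a counterexample $(\mu_K,\nu_K)$ for each $K$. The integrals of $f_0$ are bounded, so both sequences are tight. Pass to weak limits $\mu,\nu$. They have finite $q$-th moments, and that of $\mu$ is at most $\eta$. The functions $f_l$, $l\ge1$, are bounded and continuous, so the two characteristic functions agree on $[-1,1]$. By (2), (11) and (7),
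$$\limsup_K\int|x|^qd\nu_K\le\eta+\int h\,d(\mu-\nu)=\eta+\int|x|^qd(\nu-\mu).$$
By Lemma 1, this is at most $\Theta_q(\eta)$, a contradiction.

Now set $\omega^2=\log p-4\log\log p$, so that $(p-1)\ell^q\sim u$. Let $S_i^{(l)}$ be the statistic (5) for $f_l$. Let $\nu_i$ be the symmetrized empirical law of $(x_{ij})_{j\ne i}$. By Lemma 2, with probability tending to one,
$$S_i^{(l)}/(p-1)=\int f_l\,d\nu_i+o(1)$$
uniformly in $i$ and $l\le K$.

Accept if, for every $i$, some symmetric $\mu$ with $\int|x|^qd\mu\le\eta+1/K$ matches these $K+1$ estimates to within $1/(2K)$. Under the null hypothesis, $\mu=\nu_i$ works. Conversely, acceptance implies (11) for each $\nu_i$, and hence $\theta(R)\le(\Theta_q(\eta)+2\epsilon)u$. Choose $2\epsilon<\eta'-\Theta_q(\eta)$.

*Part 2.* Lemma 4 gives the lower bound. For the upper bound, take $f_w=f_0$ and
$$\omega^2=\max\Big\{1,\ \frac12\log\frac{k^2}{p\log p}\Big\}\asymp L.$$
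Let $H$ be the last term in Lemma 2, with $\Lambda$ in place of $\|R\|$. Then $H\le C(k+\sqrt{p\log p})$. Put $K=c\ell^{-q}\le k\omega^q$, and reject if $\max_iS_i>2K+H$.

Work on the event of Lemma 2. Under the null hypothesis, both $\sum_jf_0(x_{ij})$ and $\sum_j\min(x_{ij}^2,1)$ are at most $K$, so the test accepts.

Conversely, suppose that it accepts, and put $V_i=\sum_{j\ne i}\min(x_{ij}^2,|x_{ij}|^q)$. Lemmas 1 and 2 give $C^{-1}V_i\le2K+2H+\epsilon_nV_i$. Therefore
$$V_i\le C(k\omega^q+\sqrt{p\log p})\le Cp.$$
Applying Hölder's inequality to the entries with $|x_{ij}|\le1$ yields
$$\sum_{j\ne i}|r_{ij}|^q\le\ell^q\big(p^{1-q/2}V_i^{q/2}+V_i\big)\le Cp^{1-q/2}\Big(\frac{kL^{q/2-1}+\sqrt{p\log p}}n\Big)^{q/2}.$$
Together with (1), this gives $\theta(R)<a_2\Psi(c)$ for a sufficiently large $a_2$. □

**Proof of Corollary 2.** We have
$$\Psi(0)=\min\big\{p^{1-q/2},\ p^{1-q/4}(\log p)^{q/4}n^{-q/2}\big\}.$$
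Both terms are at least $n^{(1-q)/2}$ when $p\ge n^{2/(4-q)}$. Lemma 4 with $c=0$ proves the first claim.

Under its null prior, $\bar\rho=1$. Under its alternative prior, $\bar\rho\to0$ in probability. The two-prior argument in the proof of Theorem 1 gives the lower bound $1/2-o(1)$, and $\hat\rho=1/2$ gives the upper bound. □
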